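# Damping and Step Halving in a Narrow Curved Valley

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meyer reported a thermistor problem that the Gauss-Newton method with a line search (Hartley's method) solved in 7 iterations, but did not solve in 51 when a vanishing damping term was added. We determine how many iterations the two methods need to traverse a fixed stretch of a valley whose width ε tends to zero. The valley is defined by k dominant residuals, and is assumed to bend to one side and to satisfy nondegeneracy conditions.

With Armijo backtracking by a factor ω and a random start, Hartley's method takes at least t iterations with probability $t^{-(k-d)+o(1)}$, up to a worst case of order 1/ε. The exponent d is computed from expansions in base $\omega^{-2}$. It equals 1/2 for step halving, and vanishes exactly when $\omega\ge1/\sqrt2$. For k = 1 the mean count is therefore $\epsilon^{-1/2+o(1)}$ with halving, but of order log(1/ε) when $\omega>1/\sqrt2$. Under a further curvature condition, the damped method needs order 1/ε iterations from every point of a fixed open set.

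The hypotheses are verified for Rosenbrock's problem and, in suitable sectors near the solution, for the thermistor model and other models fitted to accurate, closely spaced observations.

## 1. Introduction

We consider the nonlinear regression problem

$$\underset{\theta}{\text{minimize}}\;\; s(\theta)=\|e(\theta)\|^2,\qquad e(\theta)=f(\theta)-y, \tag{1.1}$$

where f maps $E^p$ to $E^n$. Meyer [1] combined the damping of Levenberg [2] and Marquardt [3] with the line search of Hartley [4], and called the result Modified Damped Least Squares (MDLS). His tests contain an anomaly. On a thermistor problem, which has since become a standard difficult test [5], MDLS had not found the solution after 51 iterations. With zero damping the same program needed 7. Yet the damping factor is divided by 4 at every successful iteration, so the two methods soon use practically the same formula. Why should the difference persist, and was the success of the undamped method luck?

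We study these questions in a family of curved valleys of width ε, with a random starting point. Damping puts the iterates on the floor of the valley, where Gauss-Newton steps must be short. The undamped iterates normally stay on the wall, where steps can be long. They may reach the floor by accident, and the chance of this depends on the arithmetic of the backtracking factor ω. For one dominant residual, under the hypotheses of sections 2 and 3, the mean numbers of iterations needed to leave a fixed stretch of the valley are as follows.

| Method | Mean count as ε → 0 |
|---|---|
| Hartley, $\omega>1/\sqrt2$ | of order $\log(1/\epsilon)$ |
| Hartley, ω = 1/2 | $\epsilon^{-1/2+o(1)}$ |
| Hartley, ω = 1/10 | $\epsilon^{-0.849\ldots+o(1)}$ |
| Hartley, exact search on [0, 1] | at least of order 1/ε |
| MDLS | at least of order 1/ε |

In the first three cases the median count is bounded. Section 2 describes the methods and the problems. Section 3 proves the results and compares them with earlier work. Section 4 verifies the hypotheses for particular models.

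Primes denote derivatives with respect to θ. We write $\rho=\|e\|$ and $F=f'^Tf'$, and D is the diagonal part of F. The letters c and C denote positive constants that may change from line to line. They, and the constants implied by O(·), do not depend on ε, on the starting point or on the iteration index. Throughout, ε > 0 is sufficiently small.

## 2. Iterative Methods and Valley Problems

The damped correction

$$\Delta(\lambda)=-(F+\lambda D)^{-1}f'^Te \tag{2.1}$$

minimizes $\|e+f'u\|^2+\lambda u^TDu$ over u. The Gauss-Newton correction is Δ = Δ(0). The normal equations give

$$\|f'\Delta(\lambda)\|\le\rho,\qquad 0\le -s'\Delta(\lambda)\le 2s. \tag{2.2}$$

Fix β ∈ (0, 1/2) and ω ∈ (0, 1). The numbers 1, ω, ω², … are called *trial values*. The convergence theory of [1] uses ω = 1/2.

**Hartley's Method**

1) Let u be the correction Δ at $\theta^i$.

2) Let $\gamma_i$ be the first trial value γ that passes Armijo's test [6],
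$$s(\theta^i+\gamma u)\le s(\theta^i)+\beta\gamma\,s'(\theta^i)u. \tag{2.3}$$

3) Let $\theta^{i+1}=\theta^i+\gamma_iu$.

**MDLS Method**

Proceed in the same way with $u=\Delta(\lambda_i)$, where $\lambda_i=4^{-i}\lambda_0$. (This is the rule of [1, section 4] when every iteration reduces s.)

An orthogonal change of coordinates in $E^n$ affects neither method. We consider families of problems that take, after such a change, the form

$$e=(w,\ \epsilon v),\qquad w\in E^k,\quad v\in E^{n-k},\quad 1\le k<p, \tag{2.4}$$

with w and v smooth in (θ, ε) up to ε = 0. Let R be a compact subset of $E^p$, the stretch of valley to be traversed. Its *floor* is the set of θ ∈ R with w(θ, 0) = 0. The *iteration count* N is the first i for which $\theta^i\notin R$. The bending of the valley along a Gauss-Newton step is measured by

$$q(\theta,\gamma)=\int_0^1(1-\sigma)\,w''(\theta+\sigma\gamma\Delta)[\Delta,\Delta]\,d\sigma\ \in E^k .$$

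The following hypotheses are assumed throughout sections 2 and 3. Conditions b)–d) are imposed only at ε = 0.

a) On a neighborhood of R, w′ has rank k, $F\ge c\,\epsilon^JI$ for some J, and Δ extends smoothly to ε = 0.

b) Gauss-Newton steps make progress: there is a Lipschitz function ψ with $\psi(\theta+\gamma\Delta)\le\psi(\theta)-\gamma$ for θ ∈ R and 0 ≤ γ ≤ 1.

c) The matrix $I+\gamma\Delta'(\theta)$ is nonsingular whenever γ is a trial value and both θ and θ + γΔ lie in R.

d) On the floor, $v'\Delta\ne0$ and the valley bends to one side: $q(\theta,\gamma)^Tq(\tilde\theta,\tilde\gamma)>0$ for all floor points $\theta,\tilde\theta$ and all $\gamma,\tilde\gamma\in[0,1]$.

For k = 1 the last condition says that q has one sign. By compactness there is $\delta_0>0$ such that, for small ε, the inequalities in d) hold with uniform lower bounds at all points of R where $\|w\|\le\delta_0$. Such points will be said to be *near the floor*.

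We call Δ(λ) *nearly undamped* if $0\le\lambda\le\epsilon^{J+2}$. In that case
$$\Delta(\lambda)-\Delta=-\lambda(F+\lambda D)^{-1}D\Delta=O(\epsilon^2).$$

**Lemma 1:** Let u be a nearly undamped correction at θ ∈ R.

(i) For 0 ≤ γ ≤ 1,
$$w(\theta+\gamma u)=(1-\gamma)w+\gamma^2q(\theta,\gamma)+O(\gamma\epsilon^2). \tag{2.5}$$

(ii) In any sequence of such steps, each starting in R, the factors γ sum to at most a constant T.

(iii) We have ρ ≥ cε. The factor selected by (2.3) is at least cρ. Any factor γ ≤ 1 that does not increase s satisfies γ² ≤ Cρ.

**Proof:** The normal equations for Δ read
$$w'^T(w+w'\Delta)=-\epsilon^2v'^T(v+v'\Delta).$$
Since w′ has rank k, we get $w+w'\Delta=O(\epsilon^2)$, and (i) is Taylor's formula. Since u differs by O(ε) from the value of Δ at ε = 0, each step lowers ψ by at least γ/2. This proves (ii).

Put $P=\|f'\Delta\|^2=\|w'\Delta\|^2+\epsilon^2\|v'\Delta\|^2$. Near the floor $\|v'\Delta\|\ge c$, and elsewhere $\|w\|\ge\delta_0$. Hence
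$$s\ge P\ge c(\|w\|^2+\epsilon^2)\ge cs.$$
It follows that ρ ≥ cε and that $-s'u=2P+O(\rho\epsilon^2)\ge c\rho^2$. By (2.2) and Taylor's formula for e,
$$s(\theta+\gamma u)\le s+\gamma s'u+C(\gamma^2\rho+\gamma^4).$$
Thus every γ ≤ cρ passes (2.3). Finally, suppose that γ does not increase s. Then (2.5) gives $\gamma^2\|q\|\le C\rho$, and $\|q\|\ge c$ near the floor. Away from the floor the last assertion is trivial. ∎

Parts (ii) and (iii) show that Hartley's method always has N ≤ C/ε. The next lemma shows that an iteration which comes close to the floor is slow from then on, whatever its line search.

**Lemma 2:** Fix r > 0. Suppose that the ball of radius r about $\theta^m$ lies in R, and that $\rho(\theta^m)\le\delta$, where $\epsilon\le\delta\le\delta_0$. Suppose that all later steps use nearly undamped corrections and factors in [0, 1], and do not increase s. Then at least c/δ further steps are needed to leave R.

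**Proof:** Write $w_i=w(\theta^i)$ and $q_i=q(\theta^i,\gamma_i)$, and suppose that R is left at index N. Summing (2.5) over m ≤ i < N and using Lemma 1(ii), we obtain
$$\sum\gamma_i^2q_i=w_N-w_m+\sum\gamma_iw_i+O(\epsilon^2)=O(\delta).$$
Taking the inner product with $q_m$ and using d) gives $\sum\gamma_i^2\le C\delta$. The corrections are bounded and a distance r must be covered, so $\sum\gamma_i\ge c$. The Cauchy-Schwarz inequality now gives $c^2\le(N-m)C\delta$. ∎

## 3. Theoretical Comparison

Suppose that w is small and points opposite to q. By (2.5), each step then cancels approximately γ²q from w. The possible values of γ² are the powers of 1/B, where
$$B=\omega^{-2}.$$
The line search is therefore expanding ‖w‖/‖q‖ in base B. The test (2.3) also accepts a step that carries w through zero, provided that ‖w‖ becomes smaller. The iterates come very close to the floor only if no such overshoot occurs, and this restricts the digits of the expansion.

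For 0 < τ < 1, call a word $(a_1,\dots,a_\ell)$ of nonnegative integers *τ-admissible* if
$$\sum_{l>j}a_lB^{j-l}<\tau\qquad(j=0,\dots,\ell-1). \tag{3.1}$$
Let $M_\ell(\tau)$ be the number of such words. Define digits $b_j$ by
$$x_0=\tau,\qquad b_j=\lceil Bx_{j-1}\rceil-1,\qquad x_j=\min(Bx_{j-1}-b_j,\ \tau).$$
Let z(τ) be the infimum of those z > 1 for which $\sum_jb_jz^{-j}<1$. The exponent that governs Hartley's method is
$$d=d(\omega)=\frac{\log z(1/2)}{\log B}. \tag{3.2}$$
If B ≥ 2 is an integer and τ = 1/2, every $b_j$ equals ⌈B/2⌉ − 1, so z = ⌈B/2⌉. Thus d(1/2) = 1/2 and d(1/10) = log 50/log 100.

The following lemma is of a type familiar in the theory of β-expansions and of maps with holes [7, 8, 9]. A proof is included for completeness.

**Lemma 3:** We have $M_\ell(\tau)=z(\tau)^{\ell+o(\ell)}$, and z(τ) is continuous in τ. If Bτ ≤ 1, then $M_\ell=1$ for all ℓ. If Bτ > 1, then 1 < z(τ) < B. In particular 0 ≤ d < 1, and d = 0 if and only if $\omega\ge1/\sqrt2$.

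**Proof:** Let $M_\ell[x]$ count the admissible words with $\sum a_lB^{-l}<x$. For $x=x_{j-1}$, the first digit of such a word is at most $b_j$. Each smaller first digit may be followed by any admissible word. Therefore
$$M_\ell[x_{j-1}]=b_jM_{\ell-1}+M_{\ell-1}[x_j],$$
and iteration gives
$$M_\ell=1+\sum_{j=1}^{\ell}b_jM_{\ell-j}.$$
Hence, for z > 1, the series $\sum M_\ell z^{-\ell}$ converges exactly when $\sum b_jz^{-j}<1$. Since $M_{\ell+\ell'}\le M_\ell M_{\ell'}$, the limit of $M_\ell^{1/\ell}$ exists, and it must be z(τ).

If Bτ ≤ 1, all the $b_j$ vanish. If Bτ > 1, then $b_1\ge1$. Some later digit is also positive, because during a run of zeros $x_j$ grows until it equals τ. Thus z(τ) > 1. From $Bx_{j-1}\ge b_j+x_j$ we get $\sum b_jB^{-j}\le\tau<1$, so z(τ) < B.

As τ′ ↑ τ, each digit for τ′ eventually equals the corresponding digit for τ. The same holds as τ′ ↓ τ, unless some $Bx_{j-1}$ is an integer. If j is the first such index, then $x_j=\tau$ and the digits for τ have period j. The digits for τ′ then tend to $b_1,\dots,b_{j-1},b_j+1,0,0,\dots$, and
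$$1-\sum_{l\le j}b_lz^{-l}-z^{-j}=(1-z^{-j})\Big(1-\sum_{l\ge1}b_lz^{-l}\Big).$$
In every case, for each z > 1, the limit of $1-\sum b_l(\tau')z^{-l}$ has the sign of $1-\sum b_l(\tau)z^{-l}$. Continuity follows. ∎

We next determine which steps Hartley's method accepts near the floor. Put
$$G(\gamma)=s(\theta+\gamma\Delta)-s-\beta\gamma s'\Delta,$$
so that γ passes (2.3) exactly when G(γ) ≤ 0. With q = q(θ, γ), formulas (2.2) and (2.5) give
$$G(\gamma)=2\gamma^2w^Tq+\gamma^4\|q\|^2+O(\gamma^3\|w\|+\gamma\|w\|^2+\gamma\epsilon^2).$$
Consequently, if σ ≥ ε, ‖w‖ ≤ Cσ and γ² ≥ cσ, then
$$\gamma^{-4}G(\gamma)=\|q\|^2+2\gamma^{-2}w^Tq+O(\sqrt\sigma). \tag{3.3}$$

**Lemma 4:** For each ζ ∈ (0, 1) there is ζ′ > 0 with the following property. Let θ ∈ R, ε ≤ σ ≤ ζ′ and $\|w+\sigma q(\theta,0)\|\le\zeta'\sigma$. Then every γ ≤ 1 with γ² ≥ (2 + ζ)σ fails (2.3), and every γ with ω²σ ≤ γ² ≤ (2 − ζ)σ passes it.

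**Proof:** Since q(θ, γ) = q(θ, 0) + O(γ), formula (3.3) becomes, for γ² ≥ ω²σ,
$$\gamma^{-4}G(\gamma)=\|q\|^2(1-2\sigma/\gamma^2)+O(\sqrt{\zeta'}).$$
For small ζ′ the point θ is near the floor, so ‖q‖ ≥ c. ∎

**Theorem 1:** Assume a)–d). Let $\theta^0$ have a bounded probability density, independent of ε, that is bounded away from zero near some floor point $\bar\theta$ interior to R. Then Hartley's method has N ≤ C/ε. For each η > 0 there is $C_\eta$ such that, for small ε,
$$C_\eta^{-1}\,t^{-(k-d)-\eta}\ \le\ \mathrm{Prob}(N\ge t)\ \le\ C_\eta\,t^{-(k-d)+\eta}\qquad(1\le t\le c/\epsilon). \tag{3.4}$$
The upper bound holds for all t ≥ 1. If $\omega>1/\sqrt2$, these bounds hold with d = η = 0.

In particular N is bounded in probability as ε → 0. If k = 1, its mean is $\epsilon^{-d+o(1)}$, and is of exact order log(1/ε) when $\omega>1/\sqrt2$. If k ≥ 2, its mean is bounded.

**Proof:** We begin with an identity used for both bounds. Consider steps $\theta^{l+1}=\theta^l+\gamma_l\Delta(\theta^l)$ in R that end at a point $\theta^m$ with $\|w_m\|\le\delta$, where δ ≥ ε. Put
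$$\sigma_j=\sum_{l=j}^{m-1}\gamma_l^2 .$$
If $\sigma_j\le1/4$, we may solve (2.5) backwards to obtain
$$w_j=-\sum_{l=j}^{m-1}\pi_{jl}\,\gamma_l^2q_l+O(\delta),\qquad \pi_{jl}=\prod_{i=j}^{l}(1-\gamma_i)^{-1}\in[1,e^{2T}]. \tag{3.5}$$
Suppose in addition that some index $m_1\in[j,m]$ satisfies $\sum_{j\le l<m_1}\gamma_l\le C\sqrt{\sigma_j}$ and $\sigma_{m_1}\le C\delta$. Then $\pi_{jl}q_l=q(\theta^j,0)+O(\sqrt{\sigma_j})$ for $j\le l<m_1$, and so
$$w_j=-\sigma_j\,q(\theta^j,0)+O(\sigma_j^{3/2}+\delta). \tag{3.6}$$

*Upper bound.* We may assume that t is large and that t ≤ C/ε. Suppose that N ≥ t. By Lemma 1(ii), some m < N has $\gamma_m\le T/t$. By Lemma 1(iii), $\rho(\theta^m)\le\delta$ with δ = C/t, and we may take δ ≥ ε. We shall show that few sequences of factors can lead to such a point.

*Step 1.* Let $K\delta\le\sigma_j\le\sigma^*$, where K is a large constant and σ* a small one. By (3.5), the points $\theta^j,\dots,\theta^{m-1}$ are near the floor. Hence (3.5) and d) give
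$$\|w_j\|\le C\sigma_j,\qquad w_j^Tq(\theta^j,\gamma)\le-c\sigma_j\quad(0\le\gamma\le1).$$
Choose a small $c_1$, and then reduce σ* if necessary. By (3.3), the trial value with $\omega^2c_1\sigma_j<\gamma^2\le c_1\sigma_j$ passes the test. Thus $\gamma_j^2\ge c\sigma_j$, that is, $\sigma_{j+1}\le(1-c)\sigma_j$. Let $m_1$ be the first index with $\sigma_{m_1}<K\delta$. Summing a geometric series shows that (3.6) holds for every j in the range considered.

*Step 2.* Fix ζ ∈ (0, 1) and put τ = 1/(2 − ζ). By (3.6) there are constants K′ ≥ K and σ′ ≤ σ* such that Lemma 4 applies at $\theta^j$, with $\sigma=\sigma_j$, whenever $K'\delta\le\sigma_j\le\sigma'$. Denote this range of indices by $j_0\le j<j_1$, where $j_0$ is the first index with $\sigma_j\le\sigma'$ and $j_1$ is the first with $\sigma_j<K'\delta$.

The trial value with $\omega^2(2-\zeta)\sigma_j<\gamma^2\le(2-\zeta)\sigma_j$ passes, so
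$$\sigma_j<\tau B\gamma_j^2\qquad(j_0\le j<j_1). \tag{3.7}$$
Within this range $\gamma_{j+1}^2\le\sigma_j<B\gamma_j^2$, so the factors are nonincreasing. They are therefore determined by the numbers $a_l$ of times that $\omega^l$ occurs. By (3.7), only $1\le l\le\ell=\lceil\log_B(1/\delta)\rceil$ can occur. Applying (3.7) at the first occurrence of each factor shows that $(a_1,\dots,a_\ell)$ is τ-admissible.

*Step 3.* If $j<j_0$, then $\sigma_j>\sigma'$, so some l ≥ j has $\gamma_l\ge\sigma'/T$. By Lemma 1(iii) and the monotonicity of s,
$$\gamma_j\ge c\rho(\theta^j)\ge c\rho(\theta^l)\ge c\gamma_l^2\ge c.$$
The factors before $j_0$ thus come from a fixed finite set, and their number is bounded. Altogether there are at most $CM_\ell(\tau)$ possible lists $(\gamma_0,\dots,\gamma_{j_1-1})$. Each ends at a point of R with ‖w‖ ≤ Cδ, by (3.5).

*Step 4.* For each trial value γ and each measurable Y ⊂ R,
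$$\mathrm{vol}\{\theta\in R:\theta+\gamma\Delta\in Y\}\le e^{C\gamma}\,\mathrm{vol}\,Y. \tag{3.8}$$
For small γ this holds because the step map reduces distances by at most a factor 1 − Cγ. For each of the finitely many other trial values, use c) and compactness. The set of θ ∈ R that are mapped into R is covered by finitely many balls on which the map is bi-Lipschitz, uniformly for small ε.

Since w′ has rank k, the part of R where ‖w‖ ≤ Cδ has volume $O(\delta^k)$. By (3.8) and $\sum\gamma_j\le T$, each list accounts for a set of starting points of volume $O(\delta^k)$. Hence
$$\mathrm{Prob}(N\ge t)\le C\,M_\ell(\tau)\,\delta^k .$$
Taking ζ small and applying Lemma 3 gives the upper bound. If $\omega>1/\sqrt2$, we can arrange that Bτ ≤ 1, so that $M_\ell=1$.

*Lower bound.* Choose r so that the ball of radius 3r about $\bar\theta$ lies in R, is near the floor, and carries density at least c. For small δ ≥ ε, the set
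$$Y=\{\theta:\|\theta-\bar\theta\|\le r,\ \|w\|\le\delta\}$$
has volume at least $c\delta^k$, by the inverse function theorem. Put τ = 1/(2 + ζ). Let $l_0$ and K be large constants, and let ℓ be the largest integer with $B^{-\ell}\ge K\delta$.

Take any τ-admissible word of length $\ell-l_0$, and index it as $(a_{l_0+1},\dots,a_\ell)$. Let $\gamma_0\ge\dots\ge\gamma_{m-1}$ be the list containing $a_l$ copies of $\omega^l$. The digits are less than B, so $\sum_{i\ge j}\gamma_i\le C\gamma_j$. In particular the sum of the list is as small as we please when $l_0$ is large.

Given $\theta^m\in Y$, solve
$$\theta^j=\theta^{j+1}-\gamma_j\Delta(\theta^j)\qquad(j=m-1,\dots,0)$$
by the contraction principle. All these points lie within 2r of $\bar\theta$. Formula (3.6) holds with $m_1=m$, and admissibility gives
$$K\delta\le\gamma_j^2\le\sigma_j<\tau B\gamma_j^2\le B^{-l_0}.$$
Thus Lemma 4 applies at each $\theta^j$ with j < m. The factor $\gamma_j$ passes, since $\omega^2\sigma_j\le\gamma_j^2\le\sigma_j$. Every larger trial value fails, since its square is at least $B\gamma_j^2>(2+\zeta)\sigma_j$. Hartley's method, started at $\theta^0$, therefore generates exactly these points.

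The starting points belonging to one word are mapped onto Y by a map with a bounded Lipschitz constant, so they have volume at least $c\delta^k$. By (3.6), $\|w_j\|\ge cK\delta>\delta$ for j < m. Hence m is the first index at which ‖w‖ ≤ δ, and different words give disjoint sets of starting points.

Finally $\rho(\theta^m)\le C\delta$, so Lemma 2 gives $N\ge c_2/\delta$ for a constant $c_2$. For large $t\le c_2/\epsilon$, the choice $\delta=c_2/t$ yields
$$\mathrm{Prob}(N\ge t)\ge c\,M_{\ell-l_0}(\tau)\,\delta^k .$$
Lemma 3 gives the lower bound, which extends to small t by monotonicity. Since $M_{\ell-l_0}\ge1$, we also have $\mathrm{Prob}(N\ge t)\ge ct^{-k}$ for every ω. The statements about the mean follow by summing over t. ∎

By Lemma 1(iii), each iteration tests O(log(1/ε)) trial values. The exponents in Theorem 1 are therefore unchanged if function evaluations are counted instead of iterations.

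Damped corrections need not be parallel to Δ, so for MDLS we require the valley to bend along them too. The following condition concerns a floor point $\bar\theta$ interior to R.

e) No column of $w'(\bar\theta,0)$ vanishes. For θ near $\bar\theta$ and ε small, every step u = γΔ(λ) with λ ≥ 0 and 0 ≤ γ ≤ 1 satisfies
$$\|w(\theta+u)-w(\theta)-w'(\theta)u\|\ge c\|u\|^2-C\rho(\theta).$$

**Theorem 2:** Assume a)–e). There is a neighborhood U of $\bar\theta$, independent of ε, such that MDLS has
$$c/\epsilon\le N\le C/\epsilon$$
for every $\theta^0\in U$ and every initial damping factor with $\sqrt\epsilon\le\lambda_0\le1$.

**Proof:** Work in a ball of radius 2r about $\bar\theta$ that lies in R, and on which e) holds and cI ≤ D ≤ CI. Compare Δ(λ) with the shortest solution of w′u = −w in the minimization that defines Δ(λ). This gives
$$\|e+f'\Delta(\lambda)\|^2+c\lambda\|\Delta(\lambda)\|^2\le C(\epsilon^2+\lambda\rho^2).$$
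For λ ≥ ε it follows that
$$\|\Delta(\lambda)\|\le C(\rho+\sqrt\epsilon),\qquad \rho(\theta+\Delta(\lambda))\le C(\sqrt\lambda+\rho)\rho+C\epsilon. \tag{3.9}$$

Let $\nu=\min(1/16,\sqrt{1-2\beta})$. Choose constants $i_0$, K ≥ 1 and $\rho^*\le16^{-i_0}$ so that the second bound in (3.9) is at most νρ whenever
$$\epsilon\le\lambda\le4^{-i_0},\qquad K\epsilon\le\rho\le\rho^*.$$
By (2.2), the unit step then passes (2.3). Write $\rho_i=\rho(\theta^i)$, and take U so small that $\rho_0\le\rho^*$.

For $i\le i_0$ we have $\lambda_i\ge\epsilon$, so the first $i_0$ steps have length $O(\rho_0+\sqrt\epsilon)$. For $i\ge i_0$, as long as $\rho_i\ge K\epsilon$, induction gives
$$\rho_i\le16^{\,i_0-i}\rho_0,\qquad \lambda_i\ge4^{-i}\sqrt\epsilon\ge4^{-i_0}\sqrt{\epsilon\rho_i/\rho_0}\ge\epsilon .$$
Thus ρ falls below Kε after O(log(1/ε)) iterations. By (3.9), the distance travelled meanwhile is $O(\rho_0+\sqrt\epsilon\log(1/\epsilon))$.

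From then on, (2.2) and the monotonicity of s bound the left side of the inequality in e) by 3Kε. Every step therefore has length $O(\sqrt\epsilon)$. After another O(log(1/ε)) iterations, the corrections are nearly undamped and remain so.

If U and ε are small, all the iterates so far lie within r of $\bar\theta$, which justifies our use of the local estimates. Lemma 2 with δ = Kε now gives N ≥ c/ε, and Lemma 1 gives N ≤ C/ε. ∎

Theorem 1 applies to a start that is uniformly distributed on U. On one and the same set, therefore, Hartley's count is bounded in probability while MDLS always needs order 1/ε iterations. The proof also shows that no later change in the damping rule can undo the harm. Once ρ ≤ Kε near $\bar\theta$, any monotone method with steps γΔ(λ), γ ≤ 1, needs at least $c\,\epsilon^{-1/2}$ further iterations.

An accurate line search can have the same effect as damping.

**Theorem 3:** Assume a)–d) with k = 1. Modify Hartley's method so that $\gamma_i$ minimizes s over 0 ≤ γ ≤ 1. Then every neighborhood of a floor point interior to R contains a ball, independent of ε, from which N ≥ c/ε.

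**Proof:** Take a closed ball close to the floor point, on which w(θ, 0) has the sign opposite to q. By (2.5), w has the sign of q at γ = 1. It therefore vanishes at an intermediate γ, where s = O(ε²). Hence $\rho(\theta^1)=O(\epsilon)$. The first step has length $O(\sqrt{\rho(\theta^0)})$ by Lemma 1(iii), so Lemma 2 applies. ∎

It is well known that requiring a decrease of the residual can force very short Newton steps in an ill-conditioned problem. This is the subject of Deuflhard [10] and of Ascher and Osborne [11], and the worst-case bound N ≤ C/ε belongs to that circle of ideas. The usual remedies change the merit function [10], give up monotonicity [12], or curve the step [13, 14]. Cortild and Cartis [15] study smoothed complexity for several methods, including Gauss-Newton with an Armijo search on a class of convex problems.

Theorem 1 concerns the unmodified method, and gives the distribution of its count as the conditioning deteriorates. To our knowledge the exponent d(ω), the threshold $1/\sqrt2$, and the separation given by Theorem 2 are new.

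## 4. Particular Problems

### Rosenbrock's Problem

Let $w=\theta_2-\theta_1^2$ and $v=1-\theta_1$. The problem of Rosenbrock [16], as used in [1], is the case ε = 0.1. Fix a tolerance α ∈ (0, 1), and let $\theta^0$ be uniform on $[-2,2]^2$. Let N be the number of iterations until $|1-\theta_1|<\alpha$.

Take $R=\{\alpha\le|v|\le10,\ |w|\le10\}$. Since ρ < 10 at the start, Gauss-Newton steps that do not increase s can leave R only by achieving |v| < α. The correction Δ does not depend on ε, and a step acts by
$$v\mapsto(1-\gamma)v,\qquad w\mapsto(1-\gamma)w-\gamma^2v^2 .$$
Thus q = −v² and v′Δ = −v, which gives d). Hypothesis a) holds with J = 2, and b) holds with ψ = |v|/α. The unit step leaves R, and every other step has Jacobian determinant (1 − γ)², which gives c).

Condition e) holds at every interior floor point with $\theta_1\ne0$. Indeed its left side is $u_1^2$, and $\|u\|^2\le C(u_1^2+|w'u|^2)\le C(u_1^2+\rho^2)$. All the entries of the table in section 1 therefore apply to this problem.

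### Closely Spaced Observations

A valley also arises when a model is fitted over a short range of its independent variable. The resulting hierarchy of scales is described by Transtrum, Machta and Sethna [13].

Let g(X, θ) be smooth near $(X_0,\theta^*)$, with X scalar and n ≥ p ≥ 2. Suppose that
$$X_j=X_0+\epsilon Z_j,\qquad y_j=g(X_j,\theta^*)+\epsilon^p\tilde y_j\qquad(j=1,\dots,n),$$
where the $Z_j$ are fixed and distinct, and the $\tilde y_j$ are fixed. Put
$$h_l(\theta)=\partial_X^{\,l-1}g(X_0,\theta)-\partial_X^{\,l-1}g(X_0,\theta^*)\quad(l=1,\dots,p),\qquad Q(x)=x^Th_1''(\theta^*)x .$$
Assume that $h'(\theta^*)$ is nonsingular. Let $\bar x$ be a unit vector with
$$h_1'(\theta^*)\bar x=0,\qquad h_2'(\theta^*)\bar x\ne0,\qquad Q(\bar x)\ne0. \tag{4.1}$$
Almost every direction tangent to the surface $h_1=0$ qualifies, unless Q vanishes on all of them.

For MDLS one more condition is needed. Suppose that the matrix $D_0=\mathrm{diag}\big((\partial g/\partial\theta_j)^2\big)$, evaluated at $(X_0,\theta^*)$, is nonsingular. Let $\xi_1,\dots,\xi_p$ be a $D_0$-orthogonal basis with $h_j'(\theta^*)\xi_l=0$ for j < l, and write $\bar x=\sum_{l\ge2}\bar x_l\xi_l$. The condition is
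$$Q\Big(\sum_{l\ge2}\phi_l\bar x_l\xi_l\Big)\ne0\quad\text{whenever}\quad1=\phi_2\ge\phi_3\ge\dots\ge\phi_p\ge0. \tag{4.2}$$
It follows from (4.1) if p = 2, or if Q is definite on the tangent hyperplane.

**Theorem 4:** Assume that $h'(\theta^*)$ is nonsingular and that (4.1) holds. Fix α ∈ (0, 1/2). Let Σ be a sufficiently small cap of unit vectors about $\bar x$, and then let $r_1$ be sufficiently small. Let $\theta^0=\theta^*+x$ be uniform on the sector $r_1/2\le\|x\|\le r_1$, $x/\|x\|\in\Sigma$. Let N be the number of iterations until $\|\theta^i-\theta^*\|<\alpha r_1$.

Then the conclusions of Theorems 1 and 3 hold with k = 1. If $D_0$ is nonsingular and (4.2) holds, the conclusion of Theorem 2 holds on an open subset of the sector.

**Proof:** Use in $E^n$ the basis obtained by orthonormalizing the vectors $(Z_j^{\,l-1})_j$, for l = 1, …, n. By Taylor's theorem,
$$e=(AH,\ \epsilon^p\tilde H),\qquad A=\mathrm{diag}(1,\epsilon,\dots,\epsilon^{p-1}).$$
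Here H and $\tilde H$ are smooth, and $H_l(\theta,0)$ is a nonzero constant multiple of $h_l(\theta)$. This has the form (2.4) with $w=H_1$, and $F\ge c\,\epsilon^{2p-2}I$ near θ*. The normal equations can be written as
$$H+H'\Delta=-\epsilon^{2p}A^{-2}(H'^T)^{-1}\tilde H'^T(\tilde H+\tilde H'\Delta).$$
The matrix $\epsilon^{2p}A^{-2}$ is a polynomial in ε that vanishes at 0. Hence Δ extends smoothly to ε = 0, where, with x = θ − θ*,
$$\Delta=-h'^{-1}h=-x+O(\|x\|^2),\qquad\Delta'=-I+O(\|x\|).$$
This proves a).

Let R be the set where $\alpha r_1\le\|x\|\le r_1$ and x/‖x‖ lies in the closed cap of twice the radius of Σ. A step reduces ‖x‖ at least by the factor 1 − γ/2, so b) holds with $\psi=2\|x\|/(\alpha r_1)$. The unit step leaves R, and I + γΔ′ is nonsingular for γ ≤ ω, which gives c). Up to nonzero constant factors, $q=Q(x)+O(r_1^3)$ and the first component of v′Δ is $h_2$. Thus d) follows from (4.1).

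The floor has a point $\bar\theta$, interior to the starting sector, whose direction from θ* is within $O(r_1)$ of $\bar x$. Any sequence of nearly undamped steps in R from a point $x^0$ of the starting sector satisfies
$$x^i=\prod_{j<i}(1-\gamma_j)\,x^0+O(r_1^2).$$
It can therefore leave R only through the inner sphere. So N is the count of section 2. For MDLS this uses the fact that, in the proof of Theorem 2, the earlier iterates stay close to $\bar\theta$.

It remains to verify e). Let $\hat\xi_l$ be D-orthonormal vectors with $F\hat\xi_l=\mu_lD\hat\xi_l$ and $\mu_1\ge\dots\ge\mu_p$. We have $\mu_1\ge c$, and the minimax principle gives $\mu_l\le C\epsilon^{2l-2}$. Hence $H_j'\hat\xi_l=O(\epsilon)$ for j < l. It follows that the line spanned by $\hat\xi_l$ tends to that spanned by $\xi_l$ as θ → θ* and ε → 0.

If $\Delta=\sum\Delta_l\hat\xi_l$, then
$$\Delta(\lambda)=\sum_l\frac{\mu_l}{\mu_l+\lambda}\,\Delta_l\hat\xi_l,\qquad \mu_1\Delta_1^2\le s .$$
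The fractions are nonincreasing in l. Thus $u=\gamma\Delta(\lambda)$ equals $\bar u+O(\rho)$, where $\bar u$ is a multiple of $\sum_{l\ge2}\phi_l\Delta_l\hat\xi_l$ with coefficients $\phi_l$ as in (4.2).

Near $\bar\theta$, the direction of −Δ is close to $\bar x$. By (4.2) and compactness, $|Q(\bar u)|\ge c\|\bar u\|^2$, with c independent of $r_1$. Finally $\|u\|=O(r_1)$, so $w(\theta+u)-w-w'u$ is a fixed nonzero multiple of Q(u), up to an error $O(r_1\|u\|^2)$. Condition e) follows for small $r_1$. ∎

### Thermistor Problem

Here $g=\theta_1\exp(\theta_2/(X+\theta_3))$, and X is the temperature. Suppose that $\theta_1^*$, $\theta_2^*$ and $S=X_0+\theta_3^*$ are positive. Put $L=\theta_2^*/S$, and use the scaled increments
$$\chi_1=x_1/\theta_1^*,\qquad\chi_2=x_2/S,\qquad\chi_3=-Lx_3/S .$$
Then $x^TD_0x=g^2\|\chi\|^2$. The differentials of log g and of its first two X-derivatives are proportional to
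$$\chi_1+\chi_2+\chi_3,\qquad\chi_2+2\chi_3,\qquad\chi_2+3\chi_3 .$$
These are independent, so $h'(\theta^*)$ is nonsingular. In the χ coordinates we may take $\xi_2=(1,0,-1)$ and $\xi_3=(1,-2,1)$.

On the tangent plane, Q/g is the second differential of log g, which equals $-\chi_1(\chi_1+2\chi_3/L)$. Therefore
$$Q(\bar x_2\xi_2+\bar x_3\xi_3)=-g\,(\bar x_2+\bar x_3)\big[(1-2/L)\bar x_2+(1+2/L)\bar x_3\big].$$
Condition (4.1) holds for all but three lines in the tangent plane. If L > 2, condition (4.2) holds whenever
$$\bar x_3/\bar x_2>-(L-2)/(L+2).$$
At the solution reported in [1], with $X_0$ at the middle of the temperature range, L is about 14.3. Theorem 4 thus applies to this model, and it exhibits the behavior that Meyer observed.

The theorems are asymptotic, and no numerical experiments are claimed. They identify a mechanism for Meyer's observation but do not reproduce his run, which used a fixed range of temperatures, a distant starting point and an interpolating line search. They concern a fixed tolerance, and they do not cover stretches in which the valley reverses its bending.

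Within these limits, the success of the undamped method is typical, and the cost of a few early damped steps grows without bound as the valley narrows. With one dominant residual, step halving still has a mean count that grows like a power of 1/ε. Any backtracking factor above $1/\sqrt2$ reduces this to a logarithm.

## REFERENCES

1. R. R. Meyer, "Theoretical and Computational Aspects of Nonlinear Regression," in Nonlinear Programming (J. B. Rosen, O. L. Mangasarian and K. Ritter, eds.), Academic Press, 1970, pp. 465-486.

2. K. Levenberg, "A Method for the Solution of Certain Non-linear Problems in Least Squares," Quart. Appl. Math., 2 (1944), pp. 164-168.

3. D. W. Marquardt, "An Algorithm for Least-Squares Estimation of Nonlinear Parameters," J. SIAM, 11 (1963), pp. 431-441.

4. H. O. Hartley, "The Modified Gauss-Newton Method for the Fitting of Non-linear Regression Functions by Least Squares," Technometrics, 3 (1961), pp. 269-280.

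5. J. J. Moré, B. S. Garbow and K. E. Hillstrom, "Testing Unconstrained Optimization Software," ACM Trans. Math. Software, 7 (1981), pp. 17-41.

6. L. Armijo, "Minimization of Functions Having Lipschitz Continuous First Partial Derivatives," Pacific J. Math., 16 (1966), pp. 1-3.

7. W. Parry, "On the β-Expansions of Real Numbers," Acta Math. Acad. Sci. Hungar., 11 (1960), pp. 401-416.

8. M. Urbański, "On Hausdorff Dimension of Invariant Sets for Expanding Maps of a Circle," Ergodic Theory Dynam. Systems, 6 (1986), pp. 295-309.

9. C. Kalle, D. Kong, N. Langeveld and W. Li, "The β-Transformation with a Hole at 0," arXiv:1803.07338.

10. P. Deuflhard, "A Modified Newton Method for the Solution of Ill-Conditioned Systems of Nonlinear Equations with Application to Multiple Shooting," Numer. Math., 22 (1974), pp. 289-315.

11. U. Ascher and M. R. Osborne, "A Note on Solving Nonlinear Equations and the Natural Criterion Function," J. Optim. Theory Appl., 55 (1987), pp. 147-152.

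12. L. Grippo, F. Lampariello and S. Lucidi, "A Nonmonotone Line Search Technique for Newton's Method," SIAM J. Numer. Anal., 23 (1986), pp. 707-716.

13. M. K. Transtrum, B. B. Machta and J. P. Sethna, "Geometry of Nonlinear Least Squares with Applications to Sloppy Models and Optimization," Phys. Rev. E, 83 (2011), 036701.

14. J. Liu and D. H. Zhang, "Higher-Order Geometric Updates for Levenberg-Marquardt Method via Riemann Normal Coordinates," arXiv:2607.07623.

15. D. Cortild and C. Cartis, "From Worst-Case to Smoothed Complexity in Continuous Optimization," arXiv:2611.14282.

16. H. H. Rosenbrock, "An Automatic Method for Finding the Greatest or Least Value of a Function," Computer J., 3 (1960), pp. 175-184.
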